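# Simple Bilevel Optimization with an Upper Level That Is Convex Only on the Lower-level Solution Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple bilevel optimization minimizes a function $F$ over the minimizers of a convex function $G$. The problem is convex as soon as $F$ is convex on that set, yet existing global complexity bounds also use convexity at infeasible points. We determine what this extra convexity is worth when $F$ is weakly convex and $G$ satisfies an $\alpha$-Hölderian error bound. The penalty parameter needed to exclude bad local minimizers is $\Theta(\epsilon^{-2(\alpha-1)})$, the square of the one used for global minimizers. We give a randomized method that avoids this parameter. Its complexity is $\tilde O(\epsilon^{-\max\{2\alpha,\,4\alpha-4\}})$ for nonsmooth objectives, and $\tilde O(\epsilon^{-\max\{(2\alpha+1)/4,\,\alpha-2\}})$ for a composite upper level and a smooth lower level. Both bounds are optimal up to logarithmic factors for every admissible $\alpha$. In particular, the known nonsmooth rate for convex $F$ survives exactly when $\alpha\le2$. If $F$ is merely Lipschitz at infeasible points, no dimension-free bound exists, even when the penalty is exact and all its local minimizers are global.

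## 1 Introduction

When a training loss has many minimizers, a second criterion can be used to choose among them. This gives the simple bilevel optimization (SBO) problem

$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in X:=\arg\min_z G(z),\tag{P}$$

where $G$ is convex. Let $F^*$ and $G^*$ be the optimal values of the two levels, and let $p=G-G^*$. A point $x$ is *$(\epsilon_F,\epsilon_G)$-optimal* if $F(x)-F^*\le\epsilon_F$ and $p(x)\le\epsilon_G$.

Chen et al. (2024) study (P) through the penalized problem

$$\min_x\ \Phi_\gamma(x):=F(x)+\gamma p(x).\tag{P$_\gamma$}$$

Under a Hölderian error bound with exponent $\alpha$, they show that $\gamma\asymp\epsilon^{1-\alpha}$ makes approximate global minimizers of $\Phi_\gamma$ approximately optimal for (P). This holds for every Lipschitz $F$. Their algorithms, however, require $F$ to be convex everywhere, and they leave the relation between approximate local solutions of the two problems for future work.

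Problem (P) depends only on the restriction of $F$ to $X$, whereas the penalty and the algorithms work outside $X$. We therefore ask:

> If $F$ is convex only on $X$, so that (P) is still a convex problem, does the same penalty work, and is (P) just as easy to solve?

This situation occurs, for example, when $F$ is biconvex and the lower level determines one block of variables; see Appendix A.

### 1.1 Related work

For convex $F$, Chen et al. (2024) find an $(\epsilon,\epsilon^\alpha)$-optimal solution in $O(\epsilon^{-\alpha/2})$ iterations for composite objectives and $O(\epsilon^{-2\alpha})$ for nonsmooth ones. For $(\epsilon,\epsilon)$-optimal solutions, root-finding methods need only $\tilde O(\epsilon^{-1/2})$ and $\tilde O(\epsilon^{-2})$ oracle calls, respectively, without an error bound (Zhang et al., 2024; Jiang et al., 2024). Our lower bounds show that these faster rates rely on convexity at infeasible points. Song et al. (2026) give sharp estimates for the global minimizers of the regularized problem and extend them to nonconvex objectives. Shen and Chen (2023) study local minimizers of bilevel penalties.

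For nonconvex $F$, the available guarantees concern stationarity (Samadi et al., 2025; Merchav and Sabach, 2026). The closest to our composite setting is that of Merchav and Sabach, who reduce the gradient mapping to $\epsilon$ in $O(\epsilon^{-2\alpha})$ iterations when $\alpha>1$. Outside SBO, Thekumparampil et al. (2020) use convexity at infeasible points to save exact projections. In our setting no projection onto $X$ is available.

Several of our tools are borrowed. The outer loop is an accelerated proximal point method (Güler, 1992) in the contracting form of Doikov and Nesterov (2020). Updating its momentum with a multilevel estimator (Blanchet and Glynn, 2015) is due to Asi et al. (2021) and Carmon et al. (2022). Our bisection resembles the line searches for weakly convex functions in Davis et al. (2022). The lower bounds use smoothed maxima (Guzmán and Nemirovski, 2015), randomly rotated chains (Woodworth and Srebro, 2016; Carmon et al., 2020), and the idea of hiding a descent direction (Kornowski and Shamir, 2022).

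### 1.2 Our approach

Two distances govern the problem. Function values of $F$ are reliable within distance $\epsilon$ of $X$, but its subgradients are reliable only within distance $\epsilon^2$. Our contributions are as follows.

- We show that the threshold on $\gamma$ for excluding $\epsilon$-suboptimal local minimizers has order $\epsilon^{-2(\alpha-1)}$.
- We give an algorithm that pays for the finer distance only *additively*, at the cost of one lower-level solve to distance $\epsilon^2$. Its penalized subproblems all use $\gamma=\tilde O(\epsilon^{1-\alpha})$. The new ingredient is a bisection over contracted copies of $X$. It recovers the inequality satisfied by a proximal point without computing that point accurately.
- We prove matching lower bounds for randomized algorithms, in all problem parameters. They hold even when no lower-level accuracy is requested.

## 2 The penalization framework

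Write $\mathcal B(x,a)$ for the closed ball, $\mathcal B_a=\mathcal B(0,a)$, and $\operatorname{dist}(x)=\operatorname{dist}(x,X)$.

**Assumption 2.1.** The function $F:\mathbb R^n\to\mathbb R$ is $l$-Lipschitz on $\mathcal B_{3R}$ and convex on $X$. It is also $m$-weakly convex, meaning that $F+\frac m2\|\cdot\|^2$ is convex on $\mathbb R^n$.

**Assumption 2.2 (Hölderian error bound).** The function $G:\mathbb R^n\to\mathbb R$ is convex, and $\emptyset\ne X\subseteq\mathcal B_R$. For some $\alpha\ge1$ and $\rho>0$,
$$\operatorname{dist}(x)^\alpha\le\rho\,p(x)\quad\text{whenever }\operatorname{dist}(x)\le R.$$

Throughout, $0<\epsilon\le mR^2$ and $mR\le l$. The second condition can be arranged by increasing $l$. We set

$$\kappa=\frac{mR^2}{\epsilon},\qquad d_1=\frac{\epsilon}{l},\qquad d_2=\frac{d_1}{\kappa}=\frac{\epsilon^2}{lmR^2}.$$

Implicit constants depend only on $\alpha$. The notation $\tilde O$ also hides polylogarithmic factors in the parameters.

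A point $x$ is *stationary* for $\Phi_\gamma$ if $0\in\partial F(x)+\gamma\partial G(x)$. Every local minimizer is stationary.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold and $\gamma>\rho l\,(d_2/36)^{1-\alpha}$. Then every stationary point of $\Phi_\gamma$ in $\mathcal B_{2R}$ is an $(\epsilon,d_2^\alpha/\rho)$-optimal solution of (P).*

The parameter of Chen et al. (2024, Theorem 2.7) has $d_1$ in place of $d_2$. The next theorem shows that the change is necessary.

**Theorem 2.4.** *Let $\alpha>1$, $\kappa\ge100$ and $0<\gamma\le\frac{\rho l}{4\alpha}(144d_2)^{1-\alpha}$. There is an instance on $\mathbb R^2$ satisfying Assumptions 2.1 and 2.2 for which $\Phi_\gamma$ has a local minimizer $x\in\mathcal B_R$ with $F(x)>F^*+\epsilon$.*

All proofs are in Appendix C.

## 3 Main algorithm

Fix a sufficiently small absolute constant $c_0\le1/10$, and set

$$N=\lceil15\sqrt\kappa\rceil,\qquad d=\frac{c_0d_1}{\log^2N},\qquad \ell=9l,\qquad\gamma=2\rho\ell d^{1-\alpha}.$$

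Iteration $k$ starts from two points $x_k,z_k$ and uses

$$\begin{gathered}\theta=\theta_k=\frac2{k+2},\qquad r=\theta d,\qquad y=(1-\theta)x_k+\theta z_k,\\ H=F+m\|\cdot-y\|^2,\qquad S=(1-\theta)x_k+\theta X,\qquad S_\tau(u)=(1-\tau)u+\tau S.\end{gathered}\tag{1}$$

The function $H$ is $m$-strongly convex on $\mathbb R^n$. The sets $S$ and $S_\tau(u)$ appear only in the analysis. We use two deterministic subroutines, each of which solves a convex problem.

- **Step$(u,\tau)$.** Put $t=\tau\theta$ and $b=(1-\tau)u+\tau(1-\theta)x_k$. Find an $\ell d$-optimal solution $w$, over $\mathbb R^n$ or over $\mathcal B_R$, of
$$\min_w\ t^{-1}H(b+tw)+\gamma G(w).\tag{2}$$
Return $b+tw$.
- **Restore$(v,a)$**, called only when $\operatorname{dist}(v)\le4a$. Minimize $G$ over $\mathcal B(v,4a)$ to accuracy $a^\alpha/\rho$, and return the result.

---
**Algorithm 1: Penalty-based contracting proximal method**

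1. Set $x_0=z_0=0$.
2. For $k=0,\dots,N-1$, with the notation (1) and $J=\lceil\log_2(\theta N^2)\rceil$:
   - Set $u_0=\mathrm{Restore}(\mathrm{Step}(0,1),r)$.
   - Draw an integer $I\ge1$ with $\Pr(I=j)=2^{-j}$. If $I>J$, set $\hat u=u_0$.
   - If $I\le J$, perform the following for $j=1,\dots,I$, with $\tau=2^{-j}$, and then set $\hat u=u_0+2^I(u_I-u_{I-1})$:
     - $v=\mathrm{Step}(u_{j-1},\tau)$;
     - $v'=v$ if $H(u_{j-1})-H(v)>14j\tau\ell r$, and $v'=u_{j-1}$ otherwise;
     - $u_j=\mathrm{Restore}(v',\tau r)$.
   - Set $x_{k+1}=u_0$ and $z_{k+1}=\mathrm{Proj}_{\mathcal B_R}\big((\hat u-(1-\theta)x_k)/\theta\big)$.
3. Starting from $x_N$, apply Restore with $a=d/4,d/16,\dots$, and stop after the first call with $a\le d_2$. Return the result $\hat x$.
---

The following lemma is the core of the analysis.

**Lemma 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. In any iteration, let $u_0,\dots,u_J$ be the points obtained by running the inner loop up to $J$. Then $\operatorname{dist}(u_j)\le2^{-j}r$. Moreover, for an absolute constant $C$,*

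$$m\|u_j-u_{j-1}\|^2\le Cj2^{-j}\ell r\qquad(1\le j\le J),\tag{3}$$

$$H(u_0)+m\|s-u_J\|^2\le H(s)+CJ\ell r+9\theta mR^2/N^2\qquad(s\in S).\tag{4}$$

Inequality (4) is what acceleration requires. Weak convexity alone would give the coefficient $m/2$ on its left side. The full coefficient comes from convexity on $X$, which becomes usable at the finest scale. By (3), the expensive fine scales need to be visited only rarely.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold. The output of Algorithm 1 satisfies $p(\hat x)\le d_2^\alpha/\rho$ and $\mathbb E|F(\hat x)-F^*|\le\epsilon/3$. In particular, it is $(\epsilon,d_2^\alpha/\rho)$-optimal with probability at least $2/3$.*

### 3.1 The upper level is composite and the lower level is smooth

**Assumption 3.3.** We have $F=f_1+f_2$, where $\nabla f_1$ is $m$-Lipschitz and $f_2$ is convex. The gradient of $G$ is $L_g$-Lipschitz. An oracle call at $(x,\lambda)$ returns the values of $f_1,f_2,G$, the gradients of $f_1,G$, and $\operatorname{prox}_{\lambda f_2}(x)$.

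The function $f_1$ need not be convex. Smoothness of $G$ forces $\alpha\ge2$.

**Theorem 3.4.** *Suppose that Assumptions 2.1, 2.2 and 3.3 hold. Algorithm 1 can be implemented with $\tilde O(K_{\rm c})$ expected oracle calls, where*

$$K_{\rm c}=\sqrt{\rho L_g}\left(\frac{\kappa^{1/4}R}{d_1^{\alpha/2}}+\frac1{d_2^{\alpha/2-1}}\right).$$

As a function of $\epsilon$, this has order $\epsilon^{-(2\alpha+1)/4}+\epsilon^{-(\alpha-2)}$. The second term is the cost of minimizing $G$ alone to distance $d_2$. It dominates when $\alpha>9/2$.

### 3.2 Both levels are nonsmooth

**Assumption 3.5.** The function $G$ is $l_g$-Lipschitz. An oracle call at $x$ returns the values of $F$ and $G$ and one subgradient of each.

**Theorem 3.6.** *Suppose that Assumptions 2.1, 2.2 and 3.5 hold. Algorithm 1 can be implemented with $\tilde O(K_{\rm ns})$ expected oracle calls, where*

$$K_{\rm ns}=\rho^2l_g^2\left(\frac{R^2}{d_1^{2\alpha}}+\frac1{d_2^{2\alpha-2}}\right).$$

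This has order $\epsilon^{-2\alpha}+\epsilon^{-(4\alpha-4)}$. The first term is the rate of Chen et al. (2024, Theorem 3.9) for convex $F$, and it does not involve $m$. The second is again the cost of one lower-level solve. It dominates when $\alpha>2$.

## 4 Lower bounds

We consider arbitrary randomized algorithms whose queries and output lie in a ball $\mathcal B_\Lambda$. The radius $\Lambda$ may depend on $\epsilon$ and on every problem parameter except the dimension. Algorithm 1 is of this kind. We say that an algorithm *solves* a class of instances if, on each of them, it returns a point with $F(\hat x)\le F^*+\epsilon$ with probability at least $2/3$. Nothing is required of $G(\hat x)$.

**Theorem 4.1.** *For each $\alpha$ there is a constant $C_\alpha$ with the following property. Let $\kappa\ge C_\alpha$, fix $\Lambda$, and let $n$ be sufficiently large.*

1. *If $\alpha\ge2$ and $\rho L_g\ge C_\alpha R^{\alpha-2}$, then solving the class in Theorem 3.4 takes $\Omega(K_{\rm c})$ expected calls in the worst case.*
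2. *If $\alpha\ge1$ and $\rho l_g\ge C_\alpha R^{\alpha-1}$, then solving the class in Theorem 3.6 takes $\Omega(K_{\rm ns})$ expected calls in the worst case.*

Every instance satisfies the conditions on $\rho$ with $1$ in place of $C_\alpha$, so they exclude only a constant range. Together with Section 3, the theorem determines the exponent of the complexity of an $(\epsilon,\epsilon^\beta)$-optimal solution for every $0<\beta\le2\alpha$. That exponent does not depend on $\beta$.

One might hope to drop weak convexity when $\alpha=1$. For $\gamma>\rho l$, every local minimizer of $\Phi_\gamma$ is then a local solution of (P) (Chen et al., 2024, Theorem 2.8), and hence a global one. This does not make the problem tractable.

**Theorem 4.2.** *There are absolute constants $\rho,\epsilon>0$ such that the following holds with $\alpha=R=l_g=1$. Consider the instances satisfying Assumptions 2.2 and 3.5 in which $F$ is $1$-Lipschitz on $\mathbb R^n$ and affine on $X$, with Clarke subgradients for $F$. For each fixed $\Lambda$, the expected number of calls needed to solve this class tends to infinity with $n$.*

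## 5 Conclusion

Convexity outside the feasible set leaves the solutions of (P) unchanged but affects the cost of finding them. Replacing it with weak convexity squares the penalty parameter needed to control local minimizers. It adds one high-accuracy lower-level solve to the complexity, and in the composite case it also multiplies the penalty rate by $\kappa^{1/4}$. Our upper bounds use randomization, known parameters and a bounded solution set, and they match the lower bounds only up to logarithmic factors. We have not treated lower levels with a nonsmooth term accessed through its proximal mapping.

## Appendix A Motivating examples

**Example A.1 (Two-stage bilinear fitting).** Let $G(u,v)=g(u)+\operatorname{dist}(v,P)^2$, where $g$ is strongly convex and $P$ is compact and convex. The robust loss $F(u,v)=\sum_i|u^\top A_iv-b_i|$ is weakly convex and in general nonconvex. It is convex on $X=\{u^*\}\times P$.

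**Example A.2 (Indefinite regularization).** Let $G(x)=\|Ax-b\|^2+\operatorname{dist}(x,P)^2$, where the polytope $P$ contains a solution of $Ax=b$. The function $F(x)=\|x\|_1+x^\top Qx$ is convex on $X$ whenever $Q$ is positive semidefinite on $\ker A$.

## Appendix B Comparison of rates

Entries are exponents of $1/\epsilon$ for an $(\epsilon,\epsilon^\alpha)$-optimal solution, ignoring logarithms.

| Quantity | $F$ convex everywhere (Chen et al., 2024) | $F$ weakly convex, and convex on $X$ (this paper, tight) |
|---|---|---|
| Penalty controlling all local minimizers | $\alpha-1$ | $2\alpha-2$ |
| Composite upper level, smooth lower level | $\alpha/2$ | $\max\{\alpha/2+1/4,\ \alpha-2\}$ |
| Both levels nonsmooth | $2\alpha$ | $\max\{2\alpha,\ 4\alpha-4\}$ |

## Appendix C Proofs of main results

Let $x^*$ solve (P). We use two elementary inequalities. First,

$$p(x)\ge a^{\alpha-1}\operatorname{dist}(x)/\rho\qquad\text{if }0<a\le R\text{ and }\operatorname{dist}(x)\ge a.\tag{5}$$

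To see this, apply the error bound at the point at distance $a$ from $X$ on the segment joining $x$ to its projection, and use convexity of $p$. Second, for $u,v\in\mathcal B_{3R}$ and $t\in[0,1]$,

$$F((1-t)u+tv)\le(1-t)F(u)+tF(v)+2l\big[(1-t)\operatorname{dist}(u)+t\operatorname{dist}(v)\big].\tag{6}$$

This follows by replacing $u,v$ with their projections onto $X$, where $F$ is convex.

### C.1 Proof of Theorem 2.3

Let $a=d_2/36$, and write $\xi+\gamma\zeta=0$ with $\xi\in\partial F(x)$ and $\zeta\in\partial G(x)$. Since $\|\xi\|\le l$, convexity of $G$ gives $p(x)\le(l/\gamma)\operatorname{dist}(x)$. By (5), $\operatorname{dist}(x)<a$, and therefore $p(x)\le a^\alpha/\rho$.

We also have $\langle\xi,x^*-x\rangle\ge\gamma p(x)\ge0$ and $\|x^*-x\|\le3R$. Weak convexity and (6) give

$$F(x)-\tfrac92mt^2R^2\le F(x+t(x^*-x))\le(1-t)F(x)+tF^*+2la.$$

Thus $F(x)-F^*\le\frac92mtR^2+2la/t$. The right side equals $\epsilon$ for $t=1/(9\kappa)$. ∎

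### C.2 Proof of Theorem 2.4

We first build a function that is also used in the lower bounds. For $0<\sigma\le1/2$ and $m>0$, let $h_0=3\sigma^2/m$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{(ms-\sigma)_+,\sigma\}$, and put

$$W(u,s)=\max\{-\psi(s),\ u/2-\sigma s\}=-\psi(s)+\big(u/2-\sigma s+\psi(s)\big)_+.\tag{7}$$

The first summand has an $m$-Lipschitz gradient, the second is convex, and $W$ is $1$-Lipschitz. We have $\sigma s-\psi(s)\le h_0/2$ for all $s$, and $\psi(s)=0$ for $s\le\sigma/m$. Hence:

- **(W1)** If $u\ge h_0$, then $W(u,s)=u/2-\sigma s$.
- **(W2)** If $u\le-h_0$ and $|s|\le\sigma/m$, then both summands in (7) vanish.

Rescale so that $l=R=1$, and take $\sigma=4\epsilon$. Then $h_0=48d_2$. Let $X=\{h_0\}\times[0,1/2]$, $G=\operatorname{dist}(\cdot,X)^\alpha/\rho$, and

$$F(u,s)=W(u,s)+c(u-h_0),\qquad c=\gamma\alpha(3h_0)^{\alpha-1}/\rho\le1/4.$$

Then $F$ is $1$-Lipschitz and $m$-weakly convex. By (W1), it is affine on $X$, with $F^*=h_0/2-2\epsilon$.

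Near $x=(-2h_0,0)$, property (W2) gives $\Phi_\gamma(u,s)\ge c(u-h_0)+\gamma|u-h_0|^\alpha/\rho$, with equality at $x$. The right side is minimized at $u=-2h_0$, so $x$ is a local minimizer. Finally,
$$F(x)-F^*\ge2\epsilon-\tfrac54h_0=2\epsilon-60\epsilon/\kappa>\epsilon.\qquad∎$$

### C.3 Proof of Lemma 3.1

We argue by induction on $k$. Every point of $S$ is within $r$ of $X$. This is clear for $k=0$. For $k\ge1$, it follows from $\operatorname{dist}(x_k)\le\theta_{k-1}d$ and $(1-\theta_k)\theta_{k-1}\le\theta_k$.

Since $d\le R/10$, the point $y$ and all points within $10r$ of $X$ lie in $\mathcal B_{2R}$. On this ball, the subgradients of $H$ have norm at most $l+8mR\le\ell$. Put $\delta=\ell r$.

**The subroutines.** By (5), Restore$(v,a)$ returns a point within $a$ of $X$ and within $4a$ of $v$. We claim that, for $u\in\mathcal B_{2R}$, the output $v$ of Step$(u,\tau)$ satisfies

$$\operatorname{dist}(v,S_\tau(u))\le\tau r,\qquad H(v)\le\min_{S_\tau(u)}H+\tau\delta.\tag{8}$$

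Let $\varphi(w)=t^{-1}H(b+tw)$ and $\varphi^*=\min_X\varphi$. The computed point satisfies $\varphi(w)+\gamma p(w)\le\varphi^*+\ell d$. Convexity gives $\varphi(w)\ge\varphi^*-\ell\operatorname{dist}(w)$. If $\operatorname{dist}(w)>d$, then (5) gives $\gamma p(w)\ge2\ell\operatorname{dist}(w)$, which contradicts these two inequalities. Hence $\operatorname{dist}(w)\le d$ and $\varphi(w)\le\varphi^*+\ell d$. This is (8), because $S_\tau(u)=b+tX$.

**The bisection.** Define $D_\tau(u)=H(u)-\min_{S_\tau(u)}H$, which is $2\ell$-Lipschitz on $\mathcal B_{2R}$. We prove by induction on $j$ that, with $\tau=2^{-j}$,

$$\operatorname{dist}(u_j)\le\tau r,\qquad\operatorname{dist}(u_j,S)\le(10-5\tau)r,\qquad D_\tau(u_j)\le14(j+1)\tau\delta.\tag{9}$$

For $j=0$, the output of Step is within $r$ of $S$ and within $2r$ of $X$. Restore moves it by at most $4r$. Thus (9) holds, and in fact $D_1(u_0)\le5\delta$.

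Let $j\ge1$, $u=u_{j-1}$ and $v=\mathrm{Step}(u,\tau)$. Choose $s_0,s_1\in S$ such that

$$\|u-s_0\|\le10r,\qquad\|v-(1-\tau)u-\tau s_1\|\le\tau r.$$

We have $\operatorname{dist}(u)\le2\tau r$ and hence $\operatorname{dist}(v)\le4\tau r$. The call to Restore is therefore valid, and it gives the first bound in (9). The distance to $S$ grows by at most $\tau r+4\tau r$, which gives the second.

For any $s\in S$, the point $(1-\tau)v+\tau s$ is within $\tau r+10\tau^2r\le6\tau r$ of

$$(1-2\tau)u+\tau^2s_0+\tau(1-\tau)s_1+\tau s\in S_{2\tau}(u).$$

Combining this with (8) and the hypothesis $D_{2\tau}(u)\le28j\tau\delta$, we obtain

$$D_\tau(u)\le H(u)-H(v)+\tau\delta,\qquad D_\tau(v)\le H(v)-H(u)+(28j+6)\tau\delta.$$

The test in the algorithm therefore selects a point with $D_\tau(v')\le(14j+6)\tau\delta$. Restore increases $D_\tau$ by at most $8\tau\delta$. This completes the proof of (9).

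**Proof of (3).** Let $\bar v$ minimize $H$ on $S_\tau(u)$. Some subgradient $g$ of $H$ at $\bar v$ satisfies $\langle g,w-\bar v\rangle\ge0$ on that set, and $\|g\|\le\ell$. Strong convexity gives, for every $w\in\mathbb R^n$,

$$\tfrac m2\|w-\bar v\|^2\le H(w)-H(\bar v)+\ell\operatorname{dist}(w,S_\tau(u)).\tag{10}$$

For $w=v$, the right side is at most $2\tau\delta$ by (8).

For $w=u$, note that $\operatorname{dist}(u,S_\tau(u))\le10\tau r$. Also, replacing $\tau u$ with $\tau s_0$ moves each point of $S_\tau(u)$ by at most $10\tau r$ into $S_{2\tau}(u)$. Thus $D_\tau(u)\le(28j+10)\tau\delta$, and the right side of (10) is at most $(28j+20)\tau\delta$.

Finally, $m\|u_j-v'\|^2\le16m\tau^2r^2\le16\tau\delta$, since $mr\le\ell$. The triangle inequality gives (3).

**Proof of (4).** Let $\tau=2^{-J}$ and $s\in S$. We use (9), then (6) with error $4l\tau r\le\tau\delta$, and expand the quadratic part of $H$:

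$$\begin{aligned}H(u_J)-14(J+1)\tau\delta&\le H((1-\tau)u_J+\tau s)\\&\le(1-\tau)H(u_J)+\tau H(s)-m\tau(1-\tau)\|s-u_J\|^2+\tau\delta.\end{aligned}$$

Dividing by $\tau$ yields

$$H(u_J)+m\|s-u_J\|^2\le H(s)+(14J+15)\delta+m\tau\|s-u_J\|^2.$$

Here $\|s-u_J\|\le2\theta R+10r\le3\theta R$ and $\tau\theta\le N^{-2}$, so the last term is at most $9\theta mR^2/N^2$. Moreover, $H(u_0)\le\min_SH+5\delta\le H(u_J)+15\delta$. This proves (4). ∎

### C.4 Proof of Theorem 3.2

Condition on the history before iteration $k$. By telescoping, $\mathbb E\hat u=u_J$. By (3),

$$m\,\mathbb E\|\hat u-u_J\|^2\le m\,\mathbb E\|\hat u-u_0\|^2=\sum_{j=1}^J2^jm\|u_j-u_{j-1}\|^2\le CJ^2\ell r.$$

Apply (4) with $s=(1-\theta)x_k+\theta x^*$. We have

$$s-y=\theta(x^*-z_k),\qquad\|s-\hat u\|\ge\theta\|x^*-z_{k+1}\|,\qquad F(x_{k+1})\le H(u_0).$$

By (6), also $F(s)\le(1-\theta)F(x_k)+\theta F^*+2lr$. Set $\Delta_k=\mathbb EF(x_k)-F^*$ and $e_k=\mathbb E\|x^*-z_k\|^2\le4R^2$. Since $J=O(\log N)$, we obtain

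$$\Delta_{k+1}\le(1-\theta_k)\Delta_k+m\theta_k^2(e_k-e_{k+1})+\theta_k\eta,\qquad\eta=\frac{9mR^2}{N^2}+O(c_0\epsilon).$$

Multiply by $A_{k+1}$, where $A_k=k(k+1)/2$. Then $(1-\theta_k)A_{k+1}=A_k$, the weights $A_{k+1}\theta_k^2$ increase and are at most $2$, and $\sum_{k<N}A_{k+1}\theta_k=A_N$. Summation by parts gives

$$\Delta_N\le\frac{8mR^2}{A_N}+\eta\le\frac{25mR^2}{N^2}+O(c_0\epsilon)\le\frac\epsilon9+O(c_0\epsilon).$$

The final calls to Restore move $x_N$ by at most $2d$ in total. They ensure $p(\hat x)\le d_2^\alpha/\rho$ and $F(\hat x)\ge F^*-ld$. Therefore $\mathbb E|F(\hat x)-F^*|\le\Delta_N+4ld\le\epsilon/3$ for small $c_0$. Markov's inequality gives the last assertion. ∎

### C.5 Proofs of Theorems 3.4 and 3.6

We use the following standard bounds on the number of calls needed to reach an objective gap $e$ (Beck, 2017, Theorems 8.31, 10.34 and 10.42; Bubeck, 2015, Theorem 3.2).

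- A composite problem with an $L$-smooth, $\mu$-strongly convex smooth part takes $O(\sqrt{L/\mu}\log(2+LD^2/e))$ calls from initial distance $D$. One proximal gradient step is taken first to bound the initial gap.
- An $L$-Lipschitz, $\mu$-strongly convex problem on a ball takes $O(1+L^2/(\mu e))$ calls.
- A convex problem on a ball of radius $D$ takes $O(1+D\sqrt{L/e})$ calls if it is $L$-smooth, and $O(1+L^2D^2/e^2)$ calls if it is $L$-Lipschitz.

The error bound implies $\rho L_g\ge2a^{\alpha-2}$, respectively $\rho l_g\ge a^{\alpha-1}$, for every $a\le R$. This absorbs the additive constants below.

Level $j$ of iteration $k$ is executed with probability at most $2\tau$, where $\tau=2^{-j}$. There are $\tilde O(N)$ pairs $(k,j)$, and $t=\tau\theta_k$ lies in $[N^{-2}/2,1]$.

**Cost of Step, composite case.** The smooth part of (2) is $mt$-strongly convex and has smoothness constant $3mt+\gamma L_g=O(\gamma L_g)$. The proximal mapping of $t^{-1}f_2(b+t\,\cdot)$ takes one oracle call. By the proof of (8), the minimizer lies in $\mathcal B_{2R}$. Starting each solve at $0$, the expected total cost is

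$$\tilde O\Big(\sum_{k,j}\tau\sqrt{\frac{\gamma L_g}{m\tau\theta_k}}\Big)=\tilde O\Big(N^{3/2}\sqrt{\frac{\gamma L_g}m}\Big)=\tilde O\big(\kappa^{1/4}\sqrt{\rho L_g}\,R\,d_1^{-\alpha/2}\big).$$

**Cost of Step, nonsmooth case.** On $\mathcal B_R$, the objective (2) is $mt$-strongly convex and has Lipschitz constant $\ell+\gamma l_g=O(\gamma l_g)$. The expected total cost is

$$O\Big(\sum_{k,j}\tau\,\frac{\gamma^2l_g^2}{m\tau\theta_k\ell d}\Big)=\tilde O\Big(\frac{N^2\gamma^2l_g^2}{m\epsilon}\Big)=\tilde O\big(\rho^2l_g^2R^2d_1^{-2\alpha}\big).$$

**Cost of Restore.** A call with parameter $a$ costs $O(\mathcal R(a))$, where $\mathcal R(a)=\sqrt{\rho L_g}\,a^{1-\alpha/2}$ or $\mathcal R(a)=\rho^2l_g^2a^{2-2\alpha}$, respectively. In both cases $\mathcal R(a)$ is proportional to $a^{-q}$ for some $q\ge0$. Since $\tau\le Nt$,

$$\tau\mathcal R(td)\le Nt^{1-q}\mathcal R(d)=O\big((N+N^{2q-1})\mathcal R(d)\big).$$

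Summing over $(k,j)$ gives $\tilde O(\kappa\mathcal R(d_1)+\mathcal R(d_2))$. Because $\kappa\le R/d_1$, the first term is dominated by the bound for Step. The final calls cost $\tilde O(\mathcal R(d_2))$. ∎

### C.6 Proof of Theorem 4.1

Rescale so that $R=l=1$ and $L_g=1$ or $l_g=1$. Then $m\le1$, $d_1=\epsilon$ and $d_2=\epsilon^2/m$.

It suffices to treat $\kappa\ge100$ and $\rho\ge4$, and to construct instances with the following parameters: radius and Lipschitz or smoothness constants $O(1)$, smoothness $O(m)$ for $f_1$, error bound constant $O(\rho)$, and suboptimality $\Omega(\epsilon)$. The constants are removed by rescaling $x,F,G$ and starting from constant multiples of $\rho$ and $\epsilon$. This determines $C_\alpha$.

#### Chains

Let $\pi_k$ set all coordinates of $\mathbb R^Q$ after the $k$-th to zero. For $\omega>0$, let
$$\mathcal C_k=\{w:|w_i|<\omega\text{ for all }i>k\}.$$
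Call $\Psi$ a *chain* if $\Psi=\Psi\circ\pi_{k+1}$ on $\mathcal C_k$ for every $0\le k<Q$. Our lower levels are nonnegative, have minimum zero, and satisfy

$$\min\{1,\operatorname{dist}(w,\arg\min G)\}^\alpha\le O(\rho)\,G(w)\quad\text{for all }w.\tag{11}$$

**Lemma C.1.** *Let $F=f_1+f_2$ and $G$ have the regularity just listed on $\mathbb R^Q$. Suppose that (11) holds and $F$ is convex on $\arg\min G$. Suppose that $G,f_1,f_2$ and all Moreau envelopes of $f_2$ are chains. Suppose also that some $w^*\in\arg\min G$ with $\|w^*\|\le2$ satisfies $F>F(w^*)+\epsilon'$ on $\mathcal C_K$, where $K<Q$. Then, for large $n$, accuracy $\epsilon'$ requires $K/3$ expected calls on a class with the same parameters up to constants and with $X\subseteq\mathcal B_4$.*

*Proof.* Let $U\in\mathbb R^{n\times Q}$ have uniformly random orthonormal columns. Use the upper level $F(U^\top x)$ and the lower level $G(U^\top x)+\operatorname{dist}(x,\mathcal B_4)$, with the distance squared in the smooth case. The solution set is $Y\cap\mathcal B_4$, where $Y=\{x:G(U^\top x)=0\}$. It contains $Uw^*$.

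To check the error bound, let $x'$ be the projection of $x$ onto $Y$, and let $e=\operatorname{dist}(x',\mathcal B_4)$. Moving $x'$ a fraction $e/(e+2)$ of the way to $Uw^*$ brings it into $Y\cap\mathcal B_4$ and displaces it by at most $3e$. Thus
$$\operatorname{dist}(x,Y\cap\mathcal B_4)\le4\operatorname{dist}(x,Y)+3\operatorname{dist}(x,\mathcal B_4),$$
and (11) is preserved.

Let the oracle return least-norm subgradients. Proximal mappings are determined by gradients of Moreau envelopes. Fix the algorithm's random seed, and consider a modified run in which call $k\le K$ is answered with each chain $\Psi$ replaced by $\Psi\circ\pi_k$. Treat the output as a final query.

In this run, the $k$-th query $x^{(k)}$ depends only on $U_1,\dots,U_{k-1}$. Given these columns, each $U_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\Pr\big(|\langle U_i,x^{(k)}\rangle|\ge\omega\big)\le\frac{\Lambda^2}{\omega^2(n-Q)}.$$
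For large $n$, with probability at least $2/3$ we have $U^\top x^{(k)}\in\mathcal C_{k-1}$ for all $k\le K+1$.

These sets are open, so on this event the modified answers are the true answers, by induction on $k$. The algorithm then either fails or makes more than $K$ calls. It fails with probability at most $1/3$, so it makes more than $K$ calls with probability at least $1/3$. Averaging over $U$ proves the claim. ∎

**Lemma C.2.** *Let $G_0\ge0$ be convex with nonempty zero set $X_0$. Suppose that, for every $0\le k<Q$,*

$$|w_{k+1}|\le2\omega\ \Longrightarrow\ \min\{G_0(\pi_kw),G_0(\pi_{k+1}w)\}\le G_0(w).\tag{12}$$

*Then $G(w)=\min_{\|w'-w\|_\infty\le\omega}G_0(w')$ is a convex chain with zero set $X_0+[-\omega,\omega]^Q$. It inherits (11) and the Lipschitz or smoothness constant of $G_0$.*

*Proof.* Infimal convolution with the indicator of a cube preserves convexity and these constants. It preserves (11) because $\operatorname{dist}(w',X_0)\ge\operatorname{dist}(w,\arg\min G)$ for each admissible $w'$.

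If $w\in\mathcal C_k$, both truncations of an admissible $w'$ are admissible, and $|w'_{k+1}|\le2\omega$. By (12), the minimum may be restricted to points with $w'=\pi_{k+1}w'$. The restricted problem depends only on $\pi_{k+1}w$. ∎

#### The lower level

Take $M$ consecutive blocks of coordinates $(t_i,y_{i1},\dots,y_{iT})$. Given $a,h>0$, put

$$\lambda_j=1-\frac j{2T},\qquad a_j=a\ \ (j<T),\qquad a_T=a\sqrt T,$$

$$V_i(w)=\max_{1\le j\le T}\Big(\lambda_jt_i-\frac{y_{ij}}{a_j}-\frac{2j\omega}a\Big)_+,\qquad V=(V_1,\dots,V_M).$$

The number $\omega$ is chosen last and is sufficiently small. We use two families, one for each term of the complexity.

- **Family A.** With $t_{M+1}=0$, let
$$Z=\{w:\ h\ge t_1\ge\dots\ge t_M\ge0,\ \ y_{ij}\ge a_jt_{i+1}\text{ for all }i,j\}.$$
- **Family B.** Let $M=1$, $T\ge2$ and $a=T^{-1/2}$. Replace the coordinate $t_1$ with the constant $h$, append a free coordinate $s$, and let $Z=\{w:y_{1j}\ge0\text{ for all }j\}$.

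In both families, every truncation maps $Z$ into itself. Let $X_0=Z\cap\{V=0\}$. We claim that

$$\operatorname{dist}(w,X_0)\le2\|V(w)\|\le2h\qquad(w\in Z).\tag{13}$$

In family A, $V_i\le t_i-t_{i+1}$, so $\|V\|\le h$. Replacing every $t_i$ simultaneously with $\max\{t_i-2V_i,t_{i+1}\}$ keeps the point in $Z$ and makes $V$ vanish. In family B, $V_1\le h$, and it suffices to increase each $y_{1j}$ by $a_jV_1$.

For the smooth and nonsmooth settings, respectively, define

$$\begin{aligned}G_0(w)&=\tfrac12\min_{w'\in Z}\big\{\|w-w'\|^2+b^2\|V(w')\|^2\big\},&b&=a/\sqrt{2T},\\G_0(w)&=\operatorname{dist}(w,Z)+b\|V(w)\|,&b&=\tfrac12\min\{a,1\}.\end{aligned}$$

The first is a Moreau envelope, so it is convex and $1$-smooth. The second is convex and $2$-Lipschitz, because $b\|V\|$ is $1$-Lipschitz. Both have zero set $X_0$.

*The error bound.* Let $D=\operatorname{dist}(w,X_0)$. Let $w'$ be the minimizer above in the smooth case, and the projection onto $Z$ in the nonsmooth case. Both $\|w-w'\|$ and $b\|V(w')\|$ are at most $\sqrt{2G_0(w)}$, respectively $G_0(w)$. By (13), either $\|w-w'\|\ge D/2$, or else $\|V(w')\|\ge D/4$ and $D\le4h$. Therefore $G_0$ satisfies (11) provided that

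$$h^{\alpha-2}/b^2=O(\rho)\ \ \text{(smooth)},\qquad h^{\alpha-1}/b=O(\rho)\ \ \text{(nonsmooth)}.\tag{14}$$

*Verification of (12).* A truncation that removes only whole blocks is nonexpansive, preserves $Z$, and does not increase any $V_i$. It therefore does not increase $G_0$. This settles the cases where coordinate $k+1$ is $t_i$ or $y_{iT}$. The case of the last coordinate $s$ is trivial.

Suppose that coordinate $k+1$ is $y_{ij}$ with $j<T$. For any point $w'$,

$$y'_{ij}\le2\omega+\frac{a(t'_i)_+}{2T}\ \Longrightarrow\ \|V(\pi_{k+1}w')\|\le\|V(w')\|.\tag{15}$$

Indeed, after truncation the terms of $V_i$ with index above $j$ vanish if $t'_i\le0$, and otherwise they are at most the $j$-th term. The later blocks contribute zero. In the nonsmooth case, (15) with $w'=w$ proves (12).

In the smooth case, we may first truncate $w$ after block $i$. The unique minimizer $w'$ then also vanishes after block $i$, so the only constraint on $y'_{ij}$ is nonnegativity. If $y'_{ij}>0$, optimality under a small decrease of this coordinate gives
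$$y'_{ij}\le y_{ij}+b^2V_i(w')/a\le2\omega+at'_i/(2T),$$
where we used $V_i(w')\le t'_i$. Thus (15) applies, and using $\pi_{k+1}w'$ in the definition of $G_0(\pi_{k+1}w)$ proves (12).

In what follows, $G$ is the chain obtained from $G_0$ by Lemma C.2.

#### The first term

Use family A with

$$M=\lceil\sqrt\kappa\rceil,\qquad h=\epsilon,\qquad a=\frac1{\epsilon\sqrt{MT}},\qquad T=\Big\lceil\sqrt{\frac{\rho}{M\epsilon^\alpha}}\Big\rceil\ \text{ or }\ T=\Big\lceil\frac{\rho^2}{M\epsilon^{2\alpha}}\Big\rceil,$$

in the smooth and nonsmooth settings, respectively. Since $M\epsilon\le1$, the quantities being rounded are at least $1$, and (14) holds.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $\delta=\epsilon/M$ and $\xi=a_T\delta/20$, let $F=\max\{f,q\}$, where

$$f(w)=\max_{1\le i\le M+1}(-t_i-i\delta),\qquad q(w)=-\tfrac32\delta-\delta\sum_{i=1}^M\chi(y_{iT}/\xi).$$

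*Regularity.* Integrate the positive and negative parts of $\chi''$ twice to write $\chi=\chi_+-\chi_-$. Both functions are convex, have Lipschitz derivatives, and vanish on $(-\infty,1]$. Put $f_1=-\delta\sum_i\chi_+(y_{iT}/\xi)$. Then $f_2=F-f_1$ is a maximum of two convex functions. The gradient of $f_1$ has Lipschitz constant $O(\delta/\xi^2)=O(\epsilon M^2)=O(m)$. The Lipschitz constant of $F$ is $O(1+\sqrt M\delta/\xi)=O(1+\epsilon M)=O(1)$.

*Convexity on the solution set.* For $w\in X_0$, let $i\le M+1$ be the first index with $t_i<\delta/4$. For each $i'<i$, the equation $V_{i'}=0$ gives
$$y_{i'T}\ge a_T(\delta/8-2T\omega/a)\ge2\xi.$$
Hence $q\le-(i+\frac12)\delta$, while $f\ge-(i+\frac14)\delta$. For small $\omega$, it follows that $F=f$ on all of $\arg\min G$. The point $w^*$ with $t_i=h$ and $y_{ij}=a_jh$ lies in $X_0$. It has $\|w^*\|^2\le3$ and $F(w^*)=-(M+1)\delta$.

*The chain property.* Let $w\in\mathcal C_k$, and let coordinate $k+1$ belong to block $i$. Then $w$ lies in the open set

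$$\mathcal D_i=\{|y_{i'T}|<\omega\text{ for }i'\ge i,\ \ |t_{i'}|<\omega\text{ for }i'>i\}.$$

On this set $q\ge-(i+\frac12)\delta$, which exceeds every term of $f$ with index above $i$. Thus on $\mathcal D_i$ both $f_1$ and $f_2$ depend only on the coordinates up to and including $t_i$.

The set $\mathcal D_i$ does not restrict those coordinates. Minimizing a proximal objective for $f_2$ over them alone therefore gives a local minimizer, and hence a global one. So the Moreau envelopes depend only on the same coordinates, and all these functions are chains.

For $K=\lfloor M/2\rfloor(T+1)$, the bound on $q$ gives $F-F(w^*)\ge(M-1)\delta/2>\epsilon/4$ on $\mathcal C_K$. Lemma C.1 yields the lower bound $\Omega(MT)$. This is $\Omega(\kappa^{1/4}\sqrt\rho\,\epsilon^{-\alpha/2})$ in the smooth setting and $\Omega(\rho^2\epsilon^{-2\alpha})$ in the nonsmooth setting.

#### The second term

Take $W$ from (7) with $\sigma=4\epsilon$, so that $h_0=48d_2$. Use family B with

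$$h=8h_0\le1,\qquad T=\lceil\sqrt\rho\,h^{1-\alpha/2}\rceil\ \text{ or }\ T=\lceil\rho^2h^{2-2\alpha}\rceil,$$

respectively. Then $T\ge2$ and (14) holds. Let $F(w)=W(y_{1T}-2h_0,s)$, split as in (7).

On $\arg\min G$ we have $y_{1T}\ge h/2-2T\omega/a-\omega\ge3h_0$, so $F$ is affine there by (W1). On $\mathcal C_{T-1}$, both $f_1$ and $f_2$ vanish by (W2). Since $f_2\ge0$, its Moreau envelopes vanish there too. The chain condition is trivial for $k=T$, so all these functions are chains.

The point $w^*$ with $y_{1j}=a_jh$ and $s=1$ lies in $X_0$ and has norm at most $2$. It satisfies $F(w^*)=3h_0-4\epsilon<-\epsilon$. Lemma C.1 with $K=T-1$ yields $\Omega(\sqrt\rho\,d_2^{1-\alpha/2})$, respectively $\Omega(\rho^2d_2^{2-2\alpha})$.

Taking the larger of the two lower bounds proves the theorem. ∎

### C.7 Proof of Theorem 4.2

Fix any $T\ge2$. On the coordinates $(y_1,\dots,y_T,s)$, with $y_0=1$, define

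$$v_j=(y_{j-1}/2-\omega-y_j)_+,\qquad G_0=\|(v_1,\dots,v_T)\|.$$

This function is convex and $\frac32$-Lipschitz. If $|y_{k+1}|\le2\omega$, then truncation after $y_{k+1}$ makes every later $v_j$ vanish. Thus (12) holds.

Define $y'_0=1$ and $y'_j=\max\{y_j,y'_{j-1}/2-\omega\}$. Then $(y',s)\in X_0$, and the differences $e_j=y'_j-y_j$ satisfy $0\le e_j\le v_j+e_{j-1}/2$. Therefore $\operatorname{dist}(\cdot,X_0)\le2G_0$. Lemma C.2 gives a chain $G$ with $\alpha=1$ and absolute constants.

Take $W$ from (7) with $\sigma=1/2$, and choose $m$ so that $h_0=2^{-T-2}$. Let $F=W(y_T-2h_0,s)$, which is $1$-Lipschitz. On $\arg\min G$ we have $y_T\ge2^{-T}-3\omega\ge3h_0$, so $F$ is affine there by (W1). As in the previous proof, (W2) shows that $F=0$ on $\mathcal C_{T-1}$ and gives the chain properties.

The point with $y_j=2^{-j}$ and $s=1$ lies in $X_0$, has norm at most $2$, and has value $h_0-1/2<-1/4$. The proof of Lemma C.1 does not use any bound on $m$. Hence accuracy $1/4$ requires $(T-1)/3$ expected calls in all sufficiently large dimensions. Rescaling by absolute constants gives the stated normalization, and $T$ was arbitrary. ∎
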